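# Undecidability and Incompleteness of Abadi's Logic for Linked Local Names and of Its Finite Sound Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abadi explained the local names of SDSI by an axiom system that combines name binding with "says" and "speaks for". He conjectured that the system is incomplete for his semantics, and Halpern and van der Meyden objected that little was known about what it derives. We show that derivability is undecidable. Moreover, every extension of the system by finitely many axiom schemes that are sound for Abadi's semantics is both undecidable and incomplete. In Abadi's own system, derivability becomes EXPTIME-complete if principals make only Horn statements, and EXPSPACE-complete if "says" is not nested. We also give a semantics for which his axioms are sound and complete, in which a group pools the statements of its members. Name resolution in the logic is resolution with pooled certificates. It is EXPTIME-complete, whereas SDSI's own name resolution takes polynomial time.

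## 1 Introduction

In Rivest and Lampson's Simple Distributed Security Infrastructure (SDSI) [RL96], every public key owns a name space. A key defines a local name, such as `doctor`, by signing certificates. Name spaces are linked by compound names, such as `doctor's secretary`. A procedure called REF2 finds the keys to which a name resolves.

Abadi [Aba98] proposed a logic for reasoning about such names. One of its axioms, Speaking-for, lets a name inherit the statements of anything to which it is bound. He showed that the logic derives every binding found by REF2, and some others as well. He also gave a possible-worlds semantics, proved his axioms sound for it, and conjectured that they are incomplete.

Halpern and van der Meyden [HM01] found a formula, valid in this semantics, by which any consistent key can appoint itself to speak for the DNS root. They noted that no known result prevented such formulas from being derivable. Arguing that naming should be separated from speaking for, they built a different logic, LLNC. It matches REF2, has a complete axiomatization, and has an NP-complete satisfiability problem. They closed by calling for a study of Abadi's additional conclusions, and suggested distributed knowledge as one possible explanation.

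SDSI's own name resolution has since been analyzed by logic programming, first-order logic and pushdown systems, and it is known to take polynomial time [Li00, CEE+01, HM03, JR04, LM06]. We know of no corresponding analysis of Abadi's system. This paper determines what its axioms mean, whether its theorems can be recognized, and whether further axioms can repair it.

- **The system is undecidable** (Theorem 5.1). It suffices for one key to assert a disjunction of two sets of certificates and bindings.
- **Finitely many sound axiom schemes cannot repair it** (Theorem 6.1). Every such extension is undecidable and incomplete, which proves a strong form of Abadi's conjecture.
- **Undecidability of Abadi's system needs both nesting and non-Horn statements.** With only Horn statements, derivability is EXPTIME-complete. Without nesting, it is EXPSPACE-complete (Theorems 5.2 and 5.3).
- **The distributed-knowledge explanation is exact.** The axioms are sound and complete for a semantics of pooled statements (Theorem 3.1). Their name resolution is resolution with pooled certificates, and is EXPTIME-complete (Theorems 4.1 and 4.2).
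- **The DNS formula is not derivable.** This follows from a general safety property (Proposition 3.2).

If Speaking-for is deleted, the system becomes decidable and name resolution becomes polynomial (Proposition 5.4). So there is a computational reason for the separation that Halpern and van der Meyden urged on conceptual grounds.

Section 2 recalls Abadi's logic. Section 3 gives the new semantics, and Section 4 treats name resolution. Section 5 studies the decision problem, and Section 6 the effect of adding axioms. Section 7 concludes. The proofs are in the appendix.

## 2 Linked Local Names and Abadi's Logic

We follow the presentation in [HM01, Section 2]. In particular, we do not include the optional expression `Self`.

### 2.1 Syntax and Axiomatization

Fix disjoint, countably infinite sets of keys $K$, global names $G$, local names $N$, and primitive propositions. Elements of $K\cup G$ are *global identifiers*, denoted by $h$. Let $\Sigma=K\cup G\cup N$. A *principal expression* is a word in $\Sigma^+$, where $pq$ stands for "$p$'s $q$". The empty word is $\varepsilon$.

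Formulas are Boolean combinations of *atoms*. An atom is a primitive proposition, a *binding* $p\mapsto q$, or a *statement* $p\ \mathsf{says}\ \varphi$, where $\varphi$ is a formula. The *depth* of a formula is the nesting depth of $\mathsf{says}$ in it.

Abadi's system AX has all propositional tautologies, modus ponens, the rule of necessitation (from $\varphi$ infer $p\ \mathsf{says}\ \varphi$), and the following axioms.

| Axiom | Scheme |
|---|---|
| Distribution | $(p\ \mathsf{says}\ (\varphi\Rightarrow\psi))\wedge(p\ \mathsf{says}\ \varphi)\Rightarrow p\ \mathsf{says}\ \psi$ |
| Reflexivity | $p\mapsto p$ |
| Transitivity | $(p\mapsto q)\wedge(q\mapsto r)\Rightarrow p\mapsto r$ |
| Left Monotonicity | $(p\mapsto q)\Rightarrow pr\mapsto qr$ |
| Globality | $ph\mapsto h$ |
| Linking | $(p\ \mathsf{says}\ (n\mapsto r))\Rightarrow pn\mapsto pr$, for $n\in N$ |
| Speaking-for | $(p\mapsto q)\wedge(q\ \mathsf{says}\ \varphi)\Rightarrow p\ \mathsf{says}\ \varphi$ |

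We write $\Delta\vdash\varphi$ if AX proves that some finite conjunction of members of $\Delta$ implies $\varphi$.

Abadi uses bracketed expressions and has Associativity axioms, but nothing is lost by using words. His axioms bind each expression, in both directions, to its left-bracketed form. (Use induction on its length, and then on the length of its right factor.) By Transitivity, Speaking-for and replacement of equivalents, all bracketings of a formula are then provably equivalent.

### 2.2 Abadi's Semantics

An *Abadi model* has a set $W$ of worlds and a valuation of the primitive propositions. It also has a set $\alpha(h)\subseteq W$ for each global identifier, and a set $\rho(n,z)\subseteq W$ for each local name and world. Put
$$[\![h]\!]_z=\alpha(h),\qquad [\![n]\!]_z=\rho(n,z),\qquad [\![pq]\!]_z=\bigcup_{x\in[\![p]\!]_z}[\![q]\!]_x .$$
The binding $p\mapsto q$ holds at $z$ if $[\![p]\!]_z\subseteq[\![q]\!]_z$. The statement $p\ \mathsf{says}\ \varphi$ holds at $z$ if $\varphi$ holds throughout $[\![p]\!]_z$. *Valid* will always mean true at all worlds of all Abadi models. Every theorem of AX is valid.

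Abadi considered, but did not adopt, two further axioms. The *converse of Globality* is $h\mapsto ph$. *General Linking* is Linking with an arbitrary expression in place of $n$. The second is valid and the first is not.

### 2.3 Certificates

Let $c(k)$ be the set of bindings $n\mapsto q$ of local names signed by the key $k$. Let $\beta(g)$ be the set of keys assigned to the global name $g$. We assume that these data are finite. Let $E_{\beta,c}$ be the conjunction of the *certificates* $k\ \mathsf{says}\ (n\mapsto q)$ for $(n\mapsto q)\in c(k)$, and the bindings $g\mapsto k$ for $k\in\beta(g)$. The *name resolution problem* for AX asks whether $E_{\beta,c}\vdash kp\mapsto k'$.

**Example 2.1** (Abadi; see [HM01, Example 2.4]). Let $k$ bind `Lampson` to both $k_1$ and $k_2$. Let $k_1$ bind `Ron` to `Rivest`, and let $k_2$ bind `Rivest` to $k_3$. Then AX derives $k\,\mathtt{Lampson}\,\mathtt{Ron}\mapsto k_3$. REF2 does not find this binding, because it never uses a certificate of $k_2$ inside the name space of $k_1$.

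## 3 A Semantics for Abadi's Axioms

Following the suggestion in [HM01, Section 7], we let an expression denote a group of agents. A group says whatever follows from its members' statements taken together, as with distributed knowledge [FHMV95]. Accordingly, name spaces belong to groups.

Take a set $W$ of worlds, a set $\mathit{Ag}$ of agents, and a one-element group $o\subseteq \mathit{Ag}$, representing the current principal. Each world $w$ has

- a valuation of the primitive propositions;
- for each $a\in\Sigma$, a monotone map $X\mapsto X\cdot_w a$ on subsets of $\mathit{Ag}$, giving the group that $X$ calls $a$;
- for each agent $x$, a set $\mathcal K_w(x)\subseteq W$ of worlds compatible with the statements of $x$.

Here and below, such maps are extended to words by $X\cdot\varepsilon=X$ and $X\cdot pa=(X\cdot p)\cdot a$. Put $\mathcal K_w(X)=\bigcap_{x\in X}\mathcal K_w(x)$, with $\mathcal K_w(\emptyset)=W$. Then define

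- $w\models p\mapsto q$ if $o\cdot_w p\supseteq o\cdot_w q$;
- $w\models p\ \mathsf{says}\ \varphi$ if $\varphi$ holds throughout $\mathcal K_w(o\cdot_w p)$.

Thus binding is containment, as in LLNC. We call the result a *pooled structure* if, for all $w$ and $X$:

**(G)** $X\cdot_w h\supseteq o\cdot_w h$ for every global identifier $h$.

**(L)** If $n\in N$ and $n\mapsto r$ holds throughout $\mathcal K_w(X)$, then $X\cdot_w n\supseteq X\cdot_w r$.

Condition (L) says that a group's name space respects the bindings that the group jointly asserts. Condition (G) is only an inclusion because AX lacks the converse of Globality.

**Theorem 3.1.** *A formula is a theorem of AX iff it holds at every world of every pooled structure.*

The axioms also have a safety property that Abadi's semantics lacks. It is a counterpart of [HM01, Proposition 3.8].

**Proposition 3.2.** *Let $B$ be a finite set of bindings and $p$ an expression, neither containing local names. Let $\Gamma$ be a Boolean combination of statements that is consistent with $B$. If $B\cup\{\Gamma\}\vdash p\mapsto q$, then $B\vdash p\mapsto q$.*

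The valid formula found in [HM01] is
$$(k\ \mathsf{says}\ (\mathtt{DNS!!}\mapsto k))\wedge\neg(k\ \mathsf{says}\ \mathit{false})\Rightarrow \mathtt{DNS!!}\mapsto k .$$
Its antecedent is consistent, since it holds in a one-world Abadi model where every name denotes that world. Its consequent is not valid. By Proposition 3.2, the formula is not derivable. This already confirms Abadi's conjecture.

## 4 Name Resolution in Abadi's Logic

Let $K_0$ be the finite set of keys occurring in $E_{\beta,c}$ or in the query. For $X\subseteq K_0$, put $X\cdot k=\{k\}\cap K_0$ and $X\cdot g=\beta(g)$. For local names, take the least monotone solution of
$$X\cdot n=\bigcup\{X\cdot q:\ k\in X,\ (n\mapsto q)\in c(k)\}. \tag{1}$$
It is obtained by iteration from the empty maps. We write $\cdot_i$ for the $i$th approximation.

In (1), a certificate signed by one member of $X$ is evaluated in the name space of the whole group. In Example 2.1, the group $\{k_1,k_2\}$ resolves `Rivest` to $k_3$, and therefore resolves `Ron` to $k_3$ too.

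**Theorem 4.1.** *The following are equivalent:*

1. *$k'\in\{k\}\cdot p$;*
2. *$E_{\beta,c}\Rightarrow kp\mapsto k'$ is a theorem of AX;*
3. *this formula is valid;*
4. *this formula is derivable in AX with general Linking and the converse of Globality.*

**Theorem 4.2.** *Name resolution for AX is EXPTIME-complete. For a fixed number of keys it takes polynomial time.*

By the time hierarchy theorem, no polynomial-time algorithm resolves names as AX does. By Theorem 4.1, the same is true of every sound extension of AX. The lower bound resembles the one for recursively defined monotone Boolean functions in strictness analysis [HY86]. The point here is that ordinary certificates, which have no conjunction operator, express conjunction once they are pooled.

## 5 The Decision Problem

### 5.1 Undecidability

Call a formula *plain* if it is a conjunction of certificates, bindings $n\mapsto q$ of local names, and bindings $g\mapsto k$ of global names to keys.

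**Theorem 5.1.** *Derivability in AX is undecidable, even for formulas*
$$E\wedge\big(k\ \mathsf{says}\ (\psi_1\vee\psi_2)\big)\Rightarrow kn\mapsto k_0$$
*in which $E$, $\psi_1$ and $\psi_2$ are plain.*

The idea is that a plain formula can bind $n$ to all the words of a context-free language. Linking carries bindings out of a statement one at a time. To use the disjunction, a derivation must therefore find a single word lying in both languages.

Several related results are known. Intersections of context-free languages give undecidability for modal logics whose axioms encode a grammar [BGM98]. Under Abadi's semantics a binding is a role-value map, and these make description logics undecidable [Sch89]. Undecidability and exponential lower bounds also arise in the calculus of [ABLP93], which has conjunction of principals and a composition that is monotone in both arguments. Some access-control logics with "speaks for" but without linked names are decidable [GA08].

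Theorem 5.1 has a different source from the undecidability of role-value maps. In fact, *validity* of the formulas in the theorem is decidable. A binding $n\mapsto q$ translates to $\neg\exists y\,(n(x,y)\wedge\neg q(x,y))$, where $q(x,y)$ is existential positive. Every other negation in the translation has at most one free variable. So the translation lies in the guarded negation fragment of first-order logic, whose satisfiability problem is decidable [BCS15].

The theorems of AX are recursively enumerable. Hence, in contrast to LLNC, AX is not sound and complete for any recursively enumerable class of finite models with a decidable truth relation.

### 5.2 Decidable Fragments

A *Horn clause* is a formula $\chi_1\wedge\dots\wedge\chi_j\Rightarrow\chi$, where $j\ge0$, the $\chi_i$ are atoms, and $\chi$ is an atom or $\mathit{false}$. A formula *has Horn statements* if, in each of its subformulas $p\ \mathsf{says}\ \psi$, the formula $\psi$ is a conjunction of Horn clauses. This allows conditional certificates and nested statements. It places no restriction on the connectives outside $\mathsf{says}$.

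**Theorem 5.2.** *Derivability in AX of formulas with Horn statements is EXPTIME-complete.*

**Theorem 5.3.** *Derivability in AX of formulas of depth at most 1 is EXPSPACE-complete.*

Together with Theorems 4.2 and 5.1, these give the following classification.

| | Depth at most 1 | Depth at most $d$ (for $d\ge2$), or unbounded |
|---|---|---|
| Horn statements | EXPTIME-complete | EXPTIME-complete |
| Arbitrary statements | EXPSPACE-complete | undecidable |

The upper bounds adapt automaton saturation for pushdown systems [BEM97], which Jha and Reps applied to SDSI [JR04]. Without Speaking-for, pushdown systems themselves suffice.

**Proposition 5.4.** *If Speaking-for is removed from AX, then derivability is decidable and name resolution takes polynomial time.*

## 6 Adding Axioms

Since validity is decidable for the formulas of Theorem 5.1, one might hope that a few more axioms would remove the difficulty. We show that they cannot.

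A *rule* consists of finitely many premises, possibly none, and a conclusion. It is *sound* in an Abadi model if the conclusion holds at all worlds whenever the premises do. Its *width* is the number of distinct bindings occurring in it. A *system* is a set of rules. Derivations may use any instance of a rule obtained by substituting formulas for primitive propositions.

An axiom scheme, with metavariables for expressions and formulas, gives a set of rules of bounded width. To see this, fill in the expressions in every permitted way, and put fresh primitive propositions for the formula metavariables. Thus AX has width 3, and AX with finitely many more schemes has bounded width.

**Theorem 6.1.** *Let $\mathcal S$ be a system of bounded width. Suppose that its rules are sound in all Abadi models, or merely in all those where every global identifier denotes $\emptyset$.*

*(a) Some valid formula is not derivable in $\mathcal S$.*

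*(b) Every set of formulas that contains the theorems of AX and is contained in the theorems of $\mathcal S$ is undecidable. This holds even if the input is promised to be a valid formula of depth 2.*

The weaker hypothesis admits the converse of Globality. So the theorem also covers AX extended by either or both of Abadi's further axioms, together with any finite set of sound schemes.

The proof builds a nonstandard model that each single rule is too narrow to distinguish from a real one. This pattern is familiar from proofs of non-finite axiomatizability, such as [MSS79]. Here the construction works whenever two given context-free languages are disjoint, so it also yields undecidability.

## 7 Conclusions

Abadi's axioms describe a coherent naming scheme, in which groups of keys own name spaces and pool their statements. They also protect global names better than his semantics suggests. But name resolution under this scheme is EXPTIME-complete, general reasoning is undecidable, and finitely many sound schemes restore neither decidability nor completeness.

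We have not determined whether a decidable logic, necessarily of unbounded width, lies between AX and the set of valid formulas. Nor have we treated `Self` or conjunctions of principals.

## Appendix A: Proofs

We begin with two ways of showing that a formula is not derivable. We then restate and prove the results in order.

A *theory* is a set of formulas that contains all theorems and is closed under modus ponens. A *binding order* is a preorder $\succeq$ on $\Sigma^+$ such that $ph\succeq h$, and $p\succeq q$ implies $pr\succeq qr$. A *state* consists of a binding order, a theory $\mathcal T(p)$ for each expression $p$, and arbitrary truth values for the primitive propositions, subject to:

**(S1)** If $p\succeq q$, then $\mathcal T(p)\supseteq\mathcal T(q)$.

**(S2)** If $n\in N$ and $(n\mapsto r)\in\mathcal T(p)$, then $pn\succeq pr$.

In a state, $p\mapsto q$ is true if $p\succeq q$, and $p\ \mathsf{says}\ \varphi$ is true if $\varphi\in\mathcal T(p)$. The connectives are classical.

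**Lemma A.1.**

*(a) Every theorem is true in every state.*

*(b) For every set $\Delta$ of atoms, there is a state whose true atoms are exactly those derivable from $\Delta$.*

*(c) Let $\sigma$ be a conjunction of atoms and negated atoms, and let $\Delta$ be its set of unnegated atoms. Then $\sigma$ is consistent iff $\Delta$ derives none of the atoms that $\sigma$ negates. In that case $\sigma$ and $\Delta$ derive the same atoms.*

**Proof.** (a) The axioms are true by the definition of a state, and modus ponens preserves truth. A conclusion of necessitation is true because each $\mathcal T(p)$ contains all theorems.

(b) Let $p\succeq q$ iff $\Delta\vdash p\mapsto q$, and let $\mathcal T(p)=\{\varphi:\Delta\vdash p\ \mathsf{says}\ \varphi\}$. Make the derivable primitive propositions true. Each $\mathcal T(p)$ is a theory by Distribution and necessitation. The remaining conditions are the other axioms.

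(c) If $\Delta$ derives an atom that $\sigma$ negates, then $\sigma$ is inconsistent. Otherwise the state from (b) satisfies $\sigma$, and (a) gives both claims. ∎

Let $B$ be a set of bindings. A *$B$-step* rewrites $uxv$ to $uyv$, where $u,v\in\Sigma^*$ and $x\mapsto y$ is in $B$ or is an instance of Globality. Write $\leadsto_B$ for reachability by $B$-steps. Write $\succeq_B$ for reachability by $B$-steps with $u=\varepsilon$. Then $\succeq_B$ is the least binding order containing $B$.

Let $\mathrm{Th}(B)$ be the set of formulas that become true when every "$p\ \mathsf{says}$" is erased, $\mapsto$ is read as $\leadsto_B$, and primitive propositions are read as false.

**Lemma A.2.**

*(a) $\mathrm{Th}(B)$ is a theory.*

*(b) If $n\in N$ and $\vdash n\mapsto r$, then $r=n$.*

*(c) If $\Delta$ consists of $B$ and some primitive propositions, then $\Delta\vdash p\mapsto q$ iff $p\succeq_B q$.*

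**Proof.** Each axiom becomes true under this reading. For Linking, this is because $\leadsto_B$ is preserved by concatenation on the left. Both rules preserve truth, so (a) holds. For (b), apply (a) with $B=\emptyset$, in which case no step applies to $n$.

In (c), "if" follows from the axioms. For "only if", use the state with order $\succeq_B$ in which the primitive propositions are true and each $\mathcal T(p)$ is the set of theorems. It satisfies (S2) by (b). ∎

---

**Theorem 3.1.** *AX is sound and complete for pooled structures.*

**Proof.** Left Monotonicity is sound because the maps are monotone. Globality and Linking follow from (G) and (L) with $X=o\cdot_w p$. Speaking-for holds because $X\supseteq Y$ implies $\mathcal K_w(X)\subseteq\mathcal K_w(Y)$. The other axioms and the rules are clearly sound.

For completeness, let $W$ consist of the maximal consistent sets. Let $\mathit{Ag}=\Sigma^*$ and $o=\{\varepsilon\}$. Fix $w\in W$, and let its true primitive propositions be those it contains. Put $[\varepsilon]=o$ and $[p]=\{q:(p\mapsto q)\in w\}$ for $p\in\Sigma^+$. Define
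$$X\cdot_w a=\bigcap\{[ua]:u\in\Sigma^*,\ X\subseteq[u]\},$$
where an empty intersection is $\mathit{Ag}$. These maps are monotone. Let $\mathcal K_w(\varepsilon)=W$. For $q\in\Sigma^+$, let $\mathcal K_w(q)$ consist of the members of $W$ that include the theory $\{\varphi:(q\ \mathsf{says}\ \varphi)\in w\}$.

If $[v]\subseteq[u]$, then $u=v=\varepsilon$ or $(u\mapsto v)\in w$. In either case $[va]\subseteq[ua]$. Hence $[v]\cdot_w a=[va]$, and so $o\cdot_w p=[p]$. By Reflexivity and Transitivity, $[p]\supseteq[q]$ iff $(p\mapsto q)\in w$. By Speaking-for and Reflexivity, $\mathcal K_w([u])=\mathcal K_w(u)$.

A theory is the intersection of its maximal consistent extensions. Induction on formulas therefore gives $w\models\varphi$ iff $\varphi\in w$.

Condition (G) holds because $[uh]\supseteq[h]$ for all $u$. For (L), suppose that $n\mapsto r$ holds throughout $\mathcal K_w(X)$, and let $X\subseteq[u]$. Then it holds throughout $\mathcal K_w(u)$. It follows that $(un\mapsto ur)\in w$, by Linking if $u\neq\varepsilon$, and because $w\in\mathcal K_w(\varepsilon)$ otherwise. Thus
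$$[un]\supseteq[ur]=[u]\cdot_w r\supseteq X\cdot_w r .$$
Intersecting over $u$ gives (L). Every non-theorem fails at some world of this structure. ∎

---

**Proposition 3.2.** *If $B$ and $p$ contain no local names, $\Gamma$ is a Boolean combination of statements consistent with $B$, and $B\cup\{\Gamma\}\vdash p\mapsto q$, then $B\vdash p\mapsto q$.*

**Proof.** By Lemma A.1, some state satisfies $B$ and $\Gamma$. Its order $\succeq$ includes $\succeq_B$. Define $u\succeq'v$ to mean $u\succeq v$ if $u$ contains a local name, and $u\succeq_B v$ otherwise.

A $B$-step never introduces a local name, so $\succeq'$ is transitive. It is then a binding order containing $B$. With the same theories, it satisfies (S1) because it is contained in $\succeq$. It satisfies (S2) because the left side $un$ of each required pair contains a local name.

The new state satisfies $B$ and $\Gamma$, so $p\succeq' q$. Hence $p\succeq_B q$, and Lemma A.2(c) applies. ∎

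---

**Theorem 4.1.** *For name resolution queries, pooled resolution, derivability, validity, and derivability with Abadi's two further axioms coincide.*

**Proof.** Write $E=E_{\beta,c}$. For $u\in\Sigma^+$, let $R(u)=\{k\in K_0:E\vdash u\mapsto k\}$. We show by induction on $i$ that
$$R(u)\cdot_i q\subseteq R(uq)\quad\text{for all }u,q\in\Sigma^+.$$
By monotonicity, it suffices to treat single letters $q$. For global identifiers, use Globality and the bindings in $E$. For local names, the case $i=0$ is trivial.

Suppose that $k\in R(u)$ and $(n\mapsto r)\in c(k)$. Speaking-for and Linking give $E\vdash un\mapsto ur$. Hence $R(u)\cdot_i r\subseteq R(ur)\subseteq R(un)$, which proves the claim for $n$ at stage $i+1$. Since $k\in R(k)$, condition 1 implies condition 2. Clearly 2 implies 3 and 4.

For the converses, define an Abadi model whose worlds are the subsets of $K_0$. Write ${\uparrow}X$ for the set of worlds that include $X$. Put
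$$\rho(n,X)={\uparrow}(X\cdot n),\qquad \alpha(h)={\uparrow}(\emptyset\cdot h).$$
Monotonicity gives $[\![q]\!]_X={\uparrow}(X\cdot q)$ for every $q$. So $q\mapsto r$ holds at $X$ iff $X\cdot q\supseteq X\cdot r$.

By (1), $E$ holds at every world. So do general Linking, which is valid, and the converse of Globality. Thus either of 3 and 4 implies that $kp\mapsto k'$ holds in the model. This is condition 1. ∎

---

**Theorem 4.2.** *Name resolution for AX is EXPTIME-complete, and polynomial for a fixed number of keys.*

**Proof.** Iterating (1) takes time $2^{O(|K_0|)}$ times a polynomial. This gives both upper bounds.

For the lower bound, we first express conjunction. Given a nonempty set of keys $Y=\{k_1,\dots,k_t\}$, let the *guarded binding* $Y:n\mapsto q$ abbreviate the certificates
$$k_1\ \mathsf{says}\ (n\mapsto m_1),\quad k_2\ \mathsf{says}\ (m_1\mapsto m_2),\quad\dots,\quad k_t\ \mathsf{says}\ (m_{t-1}\mapsto q),$$
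where the $m_i$ are fresh local names. For $t=1$ it is a single certificate. By (1), a guarded binding contributes $X\cdot q$ to $X\cdot n$ if $Y\subseteq X$, and contributes nothing otherwise.

EXPTIME equals alternating polynomial space [CKS81]. Fix a polynomial-space alternating machine in which each non-halting configuration $C$ has two successors $C^0,C^1$. On a given input, write configurations as words $c_1\dots c_s$, with the state recorded in the scanned cell. The $i$th symbol of $C^j$ is a function $f_j(c_{i-1},c_i,c_{i+1})$, with fixed end markers $c_0$ and $c_{s+1}$.

Use keys $\langle i,d\rangle$ for positions $1\le i\le s$ and cell symbols $d$, and further keys $\mathit{start},\mathit{yes},y_0,y_1$. Represent $C$ by $X_C=\{\langle i,c_i\rangle:1\le i\le s\}$. Take the following guarded bindings, for $j=0,1$.

| Guard | Binding | Condition |
|---|---|---|
| $\mathit{start}$ | $\mathtt{init}\mapsto\langle i,d\rangle$ | $d$ is the initial symbol at $i$ |
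| $\langle i-1,d\rangle,\langle i,d'\rangle,\langle i+1,d''\rangle$ | $\mathtt{next}_j\mapsto\langle i,f_j(d,d',d'')\rangle$ | |
| $\langle i,d\rangle$ | $\mathtt{acc}\mapsto \mathit{yes}$ | $d$ has an accepting state |
| $\langle i,d\rangle$ | $\mathtt{acc}\mapsto\mathtt{next}_j\ \mathtt{acc}$ | $d$ has an existential state |
| $\langle i,d\rangle$ | $\mathtt{acc}\mapsto\mathtt{both}\ \mathtt{and}$ | $d$ has a universal state |
| $\langle i,d\rangle$ | $\mathtt{both}\mapsto\mathtt{next}_j\ \mathtt{acc}\ \mathtt{tag}_j$ | $d$ has a universal state |
| $\mathit{yes}$ | $\mathtt{tag}_j\mapsto y_j$ | |
| $y_0,y_1$ | $\mathtt{and}\mapsto \mathit{yes}$ | |

In the second row, an out-of-range key is omitted and its symbol is taken to be the end marker.

For non-halting $C$ we have $X_C\cdot\mathtt{next}_j=X_{C^j}$. Also, $X\cdot\mathtt{tag}_j$ is $\{y_j\}$ if $\mathit{yes}\in X$, and is empty otherwise. Similarly, $X\cdot\mathtt{and}$ is $\{\mathit{yes}\}$ if $y_0,y_1\in X$, and is empty otherwise.

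We claim that $\mathit{yes}\in X_C\cdot\mathtt{acc}$ iff the machine accepts from $C$. "If" follows by induction on an accepting computation tree. For "only if", suppose that $\mathit{yes}\in X_C\cdot_t\mathtt{acc}$, and use induction on $t$. Recall that the approximations are monotone and lie below the final maps.

- If $C$ is halting, it must be accepting.
- If $C$ is existential, then $\mathit{yes}\in X_{C^j}\cdot_{t-1}\mathtt{acc}$ for some $j$.
- If $C$ is universal, then $y_0,y_1\in X_C\cdot_{t-1}\mathtt{both}$. Hence $\mathit{yes}\in X_{C^j}\cdot_{t-2}\mathtt{acc}$ for both $j$.

In each case the machine accepts from $C$. So the input is accepted iff $\mathit{yes}\in\{\mathit{start}\}\cdot\mathtt{init}\ \mathtt{acc}$. The construction is polynomial, and Theorem 4.1 completes the proof. ∎

---

The lower bounds in Theorems 5.1 and 5.3 share a lemma. Fix a finite set $T$ of local names, a local name $n\notin T$, a global name $g$, and distinct keys $k,k_0,k_1,k_2$. Put
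$$E_i=(g\mapsto k_i)\wedge\bigwedge_{a\in T}k_i\ \mathsf{says}\ (a\mapsto k_i),$$
$$\theta(\Psi)=\big(E_0\wedge(k\ \mathsf{says}\ \Psi)\Rightarrow kn\mapsto k_0\big).$$
We have
$$E_i\vdash gt\mapsto k_i\quad\text{for all }t\in T^*. \tag{2}$$
Indeed, from $gt\mapsto k_i$, Speaking-for and Linking give $gta\mapsto gtk_i$. Globality then gives $gta\mapsto k_i$.

**Lemma A.3.**

*(a) If $\Psi\vdash n\mapsto gt$ for some $t\in T^*$, then $\vdash\theta(\Psi)$.*

*(b) Let $\mathcal B$ be a nonempty family of sets of bindings, with $\Psi\in\mathrm{Th}(B)$ for all $B\in\mathcal B$. Suppose that, for each local name $m$, the only word $r$ with $m\leadsto_B r$ for all $B\in\mathcal B$ is $m$ itself. Then $\theta(\Psi)$ is not derivable.*

**Proof.** (a) From $k\ \mathsf{says}\ \Psi$ we derive $k\ \mathsf{says}\ (n\mapsto gt)$, and hence $kn\mapsto kgt$. Globality and Left Monotonicity give $kgt\mapsto gt$. Now use (2).

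(b) Let $C$ be the set of bindings occurring in $E_0$. Take $\leadsto_C$ as the binding order. Let $\mathcal T(p)=\bigcap_{B\in\mathcal B}\mathrm{Th}(B)$ if $p$ ends in $k$, and let $\mathcal T(p)=\mathrm{Th}(C)$ otherwise.

A $C$-step does not change whether a word ends in $k$, so (S1) holds. For $p$ ending in $k$, (S2) follows from the hypothesis. For other $p$, it holds because $\leadsto_C$ is preserved by concatenation on the left.

This state satisfies $E_0$ and $k\ \mathsf{says}\ \Psi$. It falsifies $kn\mapsto k_0$, because no $C$-step applies to $kn$. ∎

**Theorem 5.1.** *Derivability is undecidable for formulas $E\wedge(k\ \mathsf{says}\ (\psi_1\vee\psi_2))\Rightarrow kn\mapsto k_0$ with $E,\psi_1,\psi_2$ plain.*

**Proof.** It is undecidable whether two context-free grammars without $\varepsilon$-productions generate a common word [BPS61]. Let $\mathcal G_1,\mathcal G_2$ be such grammars, with terminals $T$, disjoint nonterminal sets $V_i$, start symbols $S_i$, and languages $L_i$. Regard their symbols as local names other than $n$. Put
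$$\psi_i=E_i\wedge(n\mapsto gS_i)\wedge\bigwedge_{(A\to\eta)\in\mathcal G_i}k_i\ \mathsf{says}\ (A\mapsto\eta).$$
We show that $\vdash\theta(\psi_1\vee\psi_2)$ iff $L_1\cap L_2\ne\emptyset$.

Consider a leftmost derivation step $tA\gamma\to t\eta\gamma$ of $\mathcal G_i$, where $t\in T^*$. By (2), Speaking-for, Linking and Left Monotonicity, $\psi_i\vdash gtA\gamma\mapsto gt\eta\gamma$. Hence $\psi_i\vdash n\mapsto gt$ for every $t\in L_i$. If the languages meet, Lemma A.3(a) applies.

Suppose that they are disjoint. Let $B_i$ be the set of all bindings occurring in $\psi_i$, so that $\psi_i\in\mathrm{Th}(B_i)$. We check the hypothesis of Lemma A.3(b) for $\{B_1,B_2\}$. The only local names to which a step applies in both systems are those in $T\cup\{n\}$.

Define the *tail* of a word containing a global identifier to be the suffix starting at the last such identifier. Globality steps, and steps to the left of the tail, leave the tail unchanged. Induction on the number of $B_i$-steps gives two facts:

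- A word obtained from $a\in T$ by at least one step has tail $k_i$.
- A word obtained from $n$ by at least one step has a tail in $k_i(T\cup V_i)^*$, or a tail $g\gamma$ where $\gamma$ is a sentential form of $\mathcal G_i$.

Since $k_1\ne k_2$, a word obtained in this way in both systems would have a tail $g\gamma$, with $\gamma$ a sentential form of both grammars. As $V_1\cap V_2=\emptyset$, this would put $\gamma$ in $L_1\cap L_2$. So Lemma A.3(b) applies. ∎

---

We turn to the upper bounds. Fix an input formula $\varphi$ of length $\ell$. We may take $\Sigma$ to be finite, consisting of the letters of $\varphi$, one more local name and one more global identifier. Indeed, replacing all other letters in a derivation by these two, according to kind, yields a derivation. Lemmas A.1 and A.2 hold over this alphabet.

Let $P$ consist of $\varepsilon$, all letters, and all prefixes of expressions occurring in $\varphi$. Then $|P|=O(\ell)$. Let $o=\{\varepsilon\}$, and let $\Delta$ be a set of atoms occurring in $\varphi$. For $X\subseteq P$, put
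$$\Psi(X)=\bigwedge\{\psi:(p\ \mathsf{says}\ \psi)\in\Delta,\ p\in X\}.$$
Define the *table* of $\Delta$ to be the least family of monotone maps $X\mapsto X\cdot a$ on subsets of $P$ such that:

**(T1)** $pa\in X\cdot a$ if $p\in X$ and $pa\in P$;

**(T2)** $X\cdot a\supseteq o\cdot q$ if $p\in X\cdot a$ and $(p\mapsto q)\in\Delta$;

**(T3)** $X\cdot h\supseteq o\cdot h$;

**(T4)** $X\cdot n\supseteq X\cdot r$ if $n\in N$ and $\Psi(X)\vdash n\mapsto r$.

It is obtained from the empty maps by adding, in each round, everything that these conditions demand. Each approximation is monotone, and there are $2^{O(\ell)}$ rounds. No set $X\cdot a$ contains $\varepsilon$.

**Lemma A.4.** *For $u\in\Sigma^+$ and nonempty $q\in P$, we have $\Delta\vdash u\mapsto q$ iff $q\in o\cdot u$. Also, $\Delta\vdash u\ \mathsf{says}\ \chi$ iff $\Psi(o\cdot u)\vdash\chi$.*

**Proof.** Let $u\succeq v$ iff $o\cdot u\supseteq o\cdot v$. Let $\mathcal T(u)=\{\chi:\Psi(o\cdot u)\vdash\chi\}$, and make just the primitive propositions in $\Delta$ true. This is a state, by monotonicity, (T3) and (T4).

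By (T1), $q\in o\cdot q$ for all $q\in P$. Together with (T2), this shows that the state satisfies $\Delta$. Both "only if" claims follow. We also see that $\Delta$ derives only the primitive propositions that it contains.

For the converses, put $R(\varepsilon)=o$, and put $R(u)=\{q\in P\setminus o:\Delta\vdash u\mapsto q\}$ for $u\ne\varepsilon$. For nonempty $u$, Speaking-for gives $\Delta\vdash u\ \mathsf{says}\ \Psi(R(u))$. So it suffices to prove $o\cdot u\subseteq R(u)$. Define monotone maps
$$X*a=\bigcap\{R(ua):u\in\Sigma^*,\ X\subseteq R(u)\},$$
where an empty intersection is $P$. Then $X\subseteq R(u)$ implies $X*r\subseteq R(ur)$. In particular, $o*r\subseteq R(r)$.

We check that $*$ satisfies (T1)–(T4). For this, fix $u$ with $X\subseteq R(u)$. We must show that everything demanded of $X*a$ lies in $R(ua)$.

- For (T1), use Left Monotonicity, or Reflexivity if $u=\varepsilon$.
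- For (T2), $p\in X*a$ gives $\Delta\vdash ua\mapsto q$. So $R(ua)\supseteq R(q)\supseteq o*q$.
- For (T3), $R(uh)\supseteq R(h)\supseteq o*h$.
- For (T4), we have $\Delta\vdash un\mapsto ur$. This is by Linking if $u\ne\varepsilon$, and because $\Psi(X)$ is the empty conjunction otherwise. So $R(un)\supseteq R(ur)\supseteq X*r$.

By leastness, $o\cdot u\subseteq o*u\subseteq R(u)$. ∎

For a formula or finite set $\Psi$, a local name $n$ and a nondeterministic finite automaton $\mathcal A$, let $\mathrm{Meet}(\Psi,n,\mathcal A)$ be the following question:

> Does $\mathcal A$ accept some $r\in\Sigma^+$ such that $\Psi\vdash n\mapsto r$?

One round of (T4) can be computed by questions $\mathrm{Meet}(\Psi(X),n,\mathcal A)$. Here $\mathcal A$ has the current table as its transition function, starts at $X$, and accepts at the sets containing the element being tested. The next lemma reduces Meet for $\Delta$ itself to Meet for the formulas $\Psi(X)$.

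Let $\mathcal A$ have state set $Q$ and initial state $s_0$. Adding a sink if necessary, assume that every state has a successor on every letter. We use relations $D(X,a)\subseteq Q\times Q$, for $X\subseteq P$ and $a\in\Sigma$. These are extended to words by taking $D(X,\varepsilon)$ to be the identity, and $D(X,ra)$ to be $D(X,r)$ followed by $D(X\cdot r,a)$. Take the least such family satisfying:

**(D1)** $D(X,a)$ contains the $a$-transitions of $\mathcal A$;

**(D2)** $Q\times\{s'\}\subseteq D(X,a)$ if $q\in X\cdot a$ and $(s_0,s')\in D(o,q)$;

**(D3)** $D(X,n)\supseteq D(X,r)$ if $n\in N$ and $\Psi(X)\vdash n\mapsto r$.

By induction on the rounds of this construction, $D(X,a)$ is monotone in $X$.

**Lemma A.5.** *For $u\in\Sigma^+$, we have $(s_0,s)\in D(o,u)$ iff some $r$ with $\Delta\vdash u\mapsto r$ leads from $s_0$ to $s$ in $\mathcal A$.*

**Proof.** Let $I(u)$ be the set of $s$ satisfying the left side, and $J(u)$ the set satisfying the right side. Put $I(\varepsilon)=J(\varepsilon)=\{s_0\}$. Note that $\Delta\vdash u\mapsto v$ implies $J(u)\supseteq J(v)$.

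We show by induction on rounds that $s\in J(u)$ and $(s,s')\in D(o\cdot u,r)$ imply $s'\in J(ur)$. It suffices to consider single letters, and there are three ways in which a pair can be added.

- For (D1), use Left Monotonicity, or Reflexivity if $u=\varepsilon$.
- For (D2), the induction hypothesis gives $s'\in J(q)$, and Lemma A.4 gives $\Delta\vdash ua\mapsto q$.
- For (D3), the induction hypothesis gives $s'\in J(ur)$, and $\Delta\vdash un\mapsto ur$ as in the proof of Lemma A.4.

Hence $I(u)\subseteq J(u)$.

Conversely, modify the state of Lemma A.4 by letting $u\succeq v$ iff both $o\cdot u\supseteq o\cdot v$ and $I(u)\supseteq I(v)$. This preorder is preserved by concatenation on the right, since $D$ is monotone in $X$.

Every $I(u)$ is nonempty by (D1). So (D2) shows that $q\in o\cdot u$ implies $I(u)\supseteq I(q)$. Hence the new order still contains the instances of Globality and the bindings of $\Delta$. Condition (S1) is inherited, and (S2) follows from (T4) and (D3).

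We thus have a state satisfying $\Delta$. If $\Delta\vdash u\mapsto r$, then $I(u)\supseteq I(r)$. By (D1), $I(r)$ contains every state of $\mathcal A$ reached by $r$. So $J(u)\subseteq I(u)$. ∎

One round of (D3) can be computed by Meet questions for the formulas $\Psi(X)$. The automata used have states $(Y,s)$ with $Y\subseteq P$ and $s\in Q$. They have an $a$-transition from $(Y,s)$ to $(Y\cdot a,s')$ whenever $(s,s')$ is currently in $D(Y,a)$.

**Theorem 5.2.** *Derivability of formulas with Horn statements is EXPTIME-complete.*

**Proof.** Hardness, already at depth 1, is Theorem 4.2.

For the upper bound, we define two procedures by recursion on $d$. Both apply to sets $\Delta$ of atoms of $\varphi$ of depth at most $d$. The procedure $\mathrm{Derive}_d$ decides $\Delta\vdash\chi$ for another such atom $\chi$. The procedure $\mathrm{Meet}_d$ answers $\mathrm{Meet}(\Delta,n,\mathcal A)$.

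By Lemma A.1(c), $2^{O(\ell)}$ calls of $\mathrm{Derive}_d$ decide the derivability of any Boolean combination of these atoms. One checks that every falsifying truth assignment is inconsistent.

By Lemmas A.4 and A.5, both procedures reduce to questions $\Psi(X)\vdash\chi'$ and $\mathrm{Meet}(\Psi(X),n,\mathcal A')$. If $d=0$, only the second kind occurs. Each $\Psi(X)$ is then the empty conjunction, and Lemma A.2(b) supplies the answer. If $d>0$, the first kind is decided using $\mathrm{Derive}_{d-1}$.

For the second kind with $d>0$, note that $\Psi(X)$ is a conjunction of Horn clauses over atoms of depth less than $d$. Start with $\Delta'=\emptyset$. Whenever $\Delta'$ derives all the premises of a clause, add its conclusion to $\Delta'$. There are two outcomes.

- If this produces $\mathit{false}$, then $\Psi(X)$ is inconsistent. The question is then just whether $\mathcal A'$ accepts a nonempty word.
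- Otherwise, $\Psi(X)$ derives every member of the final $\Delta'$, and the state for $\Delta'$ from Lemma A.1(b) satisfies $\Psi(X)$. So $\Psi(X)$ and $\Delta'$ derive the same atoms, and we call $\mathrm{Meet}_{d-1}(\Delta',n,\mathcal A')$.

The recursion has depth at most $\ell$. Each level multiplies the size of the automaton by $2^{O(\ell)}$. So each call does $2^{O(\ell^2)}$ work and makes at most that many further calls. The total time is $2^{O(\ell^3)}$. ∎

---

**Theorem 5.3.** *Derivability of formulas of depth at most 1 is EXPSPACE-complete.*

**Proof.** For the upper bound, note that $\mathrm{Derive}_0$ needs no Horn assumption. By Lemmas A.1(c) and A.4, it therefore suffices to answer $\mathrm{Meet}(\Psi,n,\mathcal A)$ in exponential space, for $\Psi$ of depth 0 and $\mathcal A$ of exponential size.

Enumerate the consistent truth assignments to the atoms of $\Psi$ that satisfy $\Psi$. Let $\mathcal B$ be the family of their sets of true bindings. By Lemmas A.1(c) and A.2(c), $\Psi\vdash n\mapsto r$ iff $n\succeq_B r$ for all $B\in\mathcal B$.

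Put $F_B(r)=\{p\in P\setminus o:p\succeq_B r\}$. We claim that, for nonempty $r$,
$$F_B(ra)=\{p\in P\setminus o:\ p\succeq_B qa\text{ for some }q\in F_B(r)\text{ with }qa\in P\}. \tag{3}$$
The inclusion $\supseteq$ is clear. For the other, take a sequence of prefix steps from $p$ to $ra$. Let $v$ be the result of the last step that rewrites the entire word, or let $v=p$ if there is none. Then $v\in P$. All later steps apply to words of length at least 2 and leave the last letter untouched. Hence $v=qa$ with $q$ nonempty and $q\succeq_B r$. This proves (3).

The relation $\succeq_B$ on $P\setminus o$ is computed by $\mathrm{Derive}_0$. We can now guess $r$ letter by letter, storing a state of $\mathcal A$ and the set $F_B(r)$ for each $B\in\mathcal B$. This takes nondeterministic exponential space, and Savitch's theorem gives the upper bound.

For hardness we use a result of Barceló, Libkin and Reutter [BLR13, Theorem 1]. Given a regular expression $e$ over a finite alphabet $T$ and a set of variables, it is EXPSPACE-complete to decide whether $\bigcap_\nu L(\nu(e))\ne\emptyset$. Here $\nu$ ranges over all assignments of letters of $T$ to the variables.

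Convert $e$ to an automaton without $\varepsilon$-transitions, whose labels are letters and variables. For $j=1,2$, take a fresh local name $A^j_s$ for each state $s$. Let $\Psi_j$ be the conjunction of

- $n\mapsto A^j_s$ for each final state $s$, and $A^j_{s_0}\mapsto g$ for the initial state $s_0$;
- $A^j_{s'}\mapsto A^j_s a$ for each transition $s\xrightarrow{a}s'$ with $a\in T$;
- $\bigvee_{a\in T}\bigwedge_{s\xrightarrow{x}s'}(A^j_{s'}\mapsto A^j_s a)$ for each variable $x$.

Let $B_{j,\nu}$ be the set of bindings obtained from $\Psi_j$ by choosing the disjunct $a=\nu(x)$ for each $x$. Then $\Psi=\Psi_1\vee\Psi_2$ is propositionally equivalent to $\bigvee_{j,\nu}\bigwedge B_{j,\nu}$.

The words reachable from $n$ by $B_{j,\nu}$-steps are $n$, certain words beginning with a name $A^j_s$, and exactly the words $gt$ with $t\in L(\nu(e))$. All these steps are prefix steps.

If the languages $L(\nu(e))$ share a word $t$, then $\Psi\vdash n\mapsto gt$, and Lemma A.3(a) applies. Otherwise Lemma A.3(b) applies to the family of all $B_{j,\nu}$, since $n$ is the only local name rewritten for both values of $j$. The formula $\theta(\Psi)$ has depth 1 and polynomial size. ∎

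---

**Proposition 5.4.** *Without Speaking-for, derivability is decidable and name resolution takes polynomial time.*

**Proof.** In this proof, $\vdash$ refers to the weaker system and $\Sigma$ is again finite. Lemmas A.1 and A.2 remain true when (S1) is dropped.

Given a finite set $\Delta$ of atoms, let $\Psi_p=\bigwedge\{\psi:(p\ \mathsf{says}\ \psi)\in\Delta\}$. Let $B$ consist of the bindings of $\Delta$ and all $pn\mapsto pr$ such that $p$ makes a statement in $\Delta$ and $\Psi_p\vdash n\mapsto r$. The order $\succeq_B$, with the theories generated by the $\Psi_p$, gives a state satisfying $\Delta$. Hence
$$\Delta\vdash u\mapsto v\ \text{ iff }\ u\succeq_B v,\qquad \Delta\vdash p\ \mathsf{says}\ \chi\ \text{ iff }\ \Psi_p\vdash\chi .$$

Suppose that each language $\{r:\Psi_p\vdash n\mapsto r\}$ is given by a finite automaton. Then a pushdown system of polynomial size simulates prefix $B$-steps, keeping the word on its stack. The configurations reachable from a given configuration of a pushdown system form a regular set, and an automaton for it is computable in polynomial time [EHRS00]. So we obtain an automaton for $\{v:\Delta\vdash u\mapsto v\}$.

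By Lemma A.1(c), the corresponding language for a Boolean combination of atoms is a finite intersection of such languages. Induction on depth now shows both that these languages are effectively regular and that derivability is decidable.

In name resolution, each $\Psi_p$ is a conjunction of bindings. No intersections arise, and the polynomial construction is applied at just two levels. ∎

---

**Theorem 6.1.** *Let $\mathcal S$ have bounded width and be sound in the Abadi models where all global identifiers denote $\emptyset$. Then $\mathcal S$ is incomplete. Every set lying between the theorems of AX and those of $\mathcal S$ is undecidable, even on valid formulas of depth 2.*

**Proof.** We return to the infinite alphabet. Fix $m\ge2$ greater than the width of every rule of $\mathcal S$.

*Step 1: the formulas.* Let $\mathcal G_1,\dots,\mathcal G_m$ be context-free grammars without $\varepsilon$-productions, over terminals $T$, generating nonempty languages $L_j$. Assume that their nonterminal sets $V_j$ are pairwise disjoint, and that no start symbol $S_j$ occurs on the right of a production. Regard all their symbols as local names, and take fresh local names $b,e,n,s,c_1,\dots,c_m$. Put
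$$\psi_j=(n\mapsto sS_j)\wedge(s\mapsto c_j)\wedge\bigwedge_{a\in T}(c_ja\mapsto c_j)\wedge\bigwedge_{(A\to\eta)\in\mathcal G_j}c_j\ \mathsf{says}\ (A\mapsto\eta),$$
$$\chi=(bs\mapsto e)\wedge\bigwedge_{a\in T}(ea\mapsto e),$$
$$\Theta=\Big(\chi\wedge \big(b\ \mathsf{says}\ (\psi_1\vee\dots\vee\psi_m)\big)\Rightarrow bn\mapsto e\Big).$$

For $t\in T^*$, Left Monotonicity and Transitivity give $\chi\vdash bst\mapsto e$ and $\psi_j\vdash st\mapsto c_j$. Following a leftmost derivation, as in Theorem 5.1, we get $\psi_j\vdash n\mapsto st$ for every $t\in L_j$.

The formula $\Theta$ has depth 2 and is always valid. To see this, suppose that its antecedent holds at $z$. Each $x\in[\![b]\!]_z$ satisfies some $\psi_j$. Choosing $t\in L_j$, we obtain
$$[\![n]\!]_x\subseteq[\![st]\!]_x\subseteq[\![bst]\!]_z\subseteq[\![e]\!]_z .$$

If a single word $t$ lies in every $L_j$, then AX proves $\Theta$. Indeed, the antecedent yields $b\ \mathsf{says}\ (n\mapsto st)$, hence $bn\mapsto bst$, and hence $bn\mapsto e$.

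In Steps 2–4 we show that *if the $L_j$ are pairwise disjoint, then $\mathcal S$ does not prove $\Theta$.*

*Step 2: a model with altered truth values.* Define an Abadi model $M$ with a root $z_0$, worlds $x_1,\dots,x_m$, and worlds $(j,\gamma)$ for $\gamma\in(T\cup V_j)^*$. Let $W_j$ be the set of worlds $(j,\gamma)$, and let $y_j=(j,S_j)$. Put
$$\rho(b,z_0)=\{x_1,\dots,x_m\},\qquad \rho(e,z_0)=W_1\cup\dots\cup W_m,$$
$$\rho(n,x_j)=\{y_j\},\qquad\rho(s,x_j)=\{(j,\varepsilon)\},\qquad\rho(c_j,x_j)=W_j,$$
$$\rho(a,(j,\gamma))=\{(j,\gamma'):\gamma'\to^*\gamma a\text{ in }\mathcal G_j\}\quad\text{for }a\in T\cup V_j .$$
All other values of $\rho$, and all values of $\alpha$, are empty. All primitive propositions are false.

Induction on $r\in(T\cup V_j)^+$ gives
$$(j,\gamma')\in[\![r]\!]_{(j,\gamma)}\quad\text{iff}\quad\gamma'\to^*\gamma r . \tag{4}$$
So $A\mapsto\eta$ holds throughout $W_j$ for each production of $\mathcal G_j$. It follows that $\psi_j$ holds at $x_j$. Also $\chi$ holds at $z_0$.

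Define a truth relation $\models^*$ on $M$ by Abadi's clauses, with one exception: at $z_0$, every binding $bn\mapsto q$ with $q\ne bn$ is declared false. No denotation contains $z_0$, so truth at the other worlds is unchanged. Therefore $z_0\not\models^*\Theta$.

*Step 3: real models that nearly agree with $\models^*$.* Let
$$Z_j=\{q\ne n:\ y_j\in[\![q]\!]_{x_j}\}.$$
A word in $Z_j$ begins with $n$, $s$ or $c_j$. It cannot be $nr$ with $r$ nonempty. Otherwise (4) would give $S_j\to^*S_jr$, although $S_j$ occurs in no right-hand side. If the word begins with $s$, then by (4) it is $s\gamma$ for a sentential form $\gamma$ of $\mathcal G_j$. The names $c_j$ are distinct, the sets $V_j$ are disjoint, and the languages $L_j$ are disjoint. Hence the sets $Z_j$ are pairwise disjoint.

Let $M_j$ be obtained from $M$ by adding a world $y'$ with $\rho(a,y')=\rho(a,y_j)$ for all local names $a$, and putting $\rho(n,x_j)=\{y_j,y'\}$. Let $f$ send $y'$ to $y_j$ and fix every other world.

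Expressions have the same denotations at $y'$ as at $y_j$. At the old worlds exactly two denotations change, namely $[\![n]\!]_{x_j}$ and $[\![bn]\!]_{z_0}$. Each already contains $y_j$, and each gains $y'$. This has two consequences, for every world $z$ of $M_j$.

**(i)** For every $p$, the map $f$ sends $[\![p]\!]_z$ in $M_j$ onto $[\![p]\!]_{f(z)}$ in $M$.

**(ii)** If a binding $\delta$ is not of the form $n\mapsto q$ with $q\in Z_j$, then $M_j,z\models\delta$ iff $f(z)\models^*\delta$.

To check (ii), note that only $z_0$ and $x_j$ are affected. At $z_0$, the new world falsifies all bindings $bn\mapsto q$ with $q\neq bn$, and changes no others. This is exactly what $\models^*$ does. At $x_j$, it falsifies all bindings $n\mapsto q$ with $q\neq n$, and changes no others. Those with $q\notin Z_j$ were already false.

*Step 4: the rules of $\mathcal S$ are sound for $\models^*$.* Take a rule of $\mathcal S$ and a substitution $\tau$ of formulas for primitive propositions. Suppose that the $\tau$-instances of the premises are $\models^*$-true at every world.

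The rule contains fewer than $m$ bindings, and the $Z_j$ are disjoint. So we can choose $j$ such that the rule contains no binding $n\mapsto q$ with $q\in Z_j$. Give $M_j$ the valuation in which a primitive proposition $\pi$ is true at $z$ iff $f(z)\models^*\tau(\pi)$. For every subformula $\sigma$ of the rule,
$$M_j,z\models\sigma\quad\text{iff}\quad f(z)\models^*\tau(\sigma).$$
This follows by induction on $\sigma$, using (ii) for bindings and (i) for statements.

The premises thus hold throughout $M_j$. This is an Abadi model in which global identifiers denote $\emptyset$, so the conclusion holds throughout $M_j$ as well. As $f$ is onto, the $\tau$-instance of the conclusion is $\models^*$-true everywhere.

Hence every theorem of $\mathcal S$ is $\models^*$-true everywhere, and $\Theta$ is not a theorem of $\mathcal S$. Taking $L_j=\{a^j\}$ proves (a).

*Step 5: the reduction.* Let $U$ and $U'$ be nonempty context-free languages not containing $\varepsilon$. Whether they intersect is undecidable [BPS61]. (The restriction to nonempty languages is harmless, since emptiness is decidable.) Take a new terminal $d$, and construct grammars as in Step 1 for
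$$L_j=(Ud)^j(U'd)^{m-j},\qquad j=1,\dots,m .$$

If $t\in U\cap U'$, then $(td)^m$ lies in every $L_j$, so AX proves $\Theta$.

If $U\cap U'=\emptyset$, then the $L_j$ are pairwise disjoint. Indeed, for $i<j$, the $j$th block of a word of $L_i$ lies in $U'$, while that of a word of $L_j$ lies in $U$. So $\mathcal S$ does not prove $\Theta$.

Thus any set lying between the theorems of AX and those of $\mathcal S$ contains the valid formula $\Theta$ iff $U\cap U'\ne\emptyset$. This proves (b). ∎
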